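\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tan}{Tan}

\begin{document}
\title{Convergent algorithms for non-monotone point-to-set variational inequalities: counterexamples and a classification for two oracles}
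\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burachik and D\'iaz Mill\'an gave a projection algorithm that converges to a solution of every variational inequality with a continuous, locally bounded point-to-set operator and a dual solution. Their linesearch tests a linear inequality on a whole value of the operator, and they asked for an implementable substitute. We determine when an algorithm can do without this test, or without local boundedness, for every closed convex feasible set with nonempty interior in $\RR^n$, $n\ge2$. In our model the algorithm does not control which valid element of the operator it receives.

If only single elements are available, no algorithm converges to a solution of every problem satisfying their hypotheses. If the test is available, local boundedness can be removed exactly when $n=2$. For convex-valued operators either one can be removed, and both can be removed exactly when $n=2$ or the feasible set is strictly convex. In each negative case, every randomized algorithm fails with probability one on some problem.
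\end{abstract}

\section{Introduction}

Since the work of Hartman and Stampacchia \cite{HS}, variational inequalities have served as a common model for optimality and equilibrium conditions. Given a closed convex set $C\subseteq\RR^n$ and a point-to-set operator $T:C\rightrightarrows\RR^n$, the problem is to
\begin{equation}\label{prob}
\text{find } x\in C \text{ for which some } u\in T(x) \text{ satisfies } \la u,z-x\ra\ge0\quad\forall z\in C.
\end{equation}
The dual, or Minty, problem is to
\begin{equation}\label{dual}
\text{find } a\in C \text{ such that } \la u,x-a\ra\ge 0\quad \forall x\in C,\ \forall u\in T(x).
\end{equation}
We write $S_*$ and $S_0$ for the respective solution sets. Throughout the paper, $n\ge2$ and $C$ has nonempty interior.

The condition $S_0\neq\emptyset$ can replace monotonicity in convergence proofs. Ye and He \cite{YH} showed this for continuous point-to-point operators. Burachik and D\'iaz Mill\'an \cite{BD} treated point-to-set operators: if $T$ is continuous and locally bounded and $S_0\ne\emptyset$, then their Algorithm F stops at a solution or generates a sequence converging to one. The values of $T$ need not be convex.

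Their paper suggests two improvements. The first concerns the linesearch, which must decide whether some $u\in T(x)$ satisfies an inequality $\la u,d\ra\ge c$, and produce such an element if there is one. We call this primitive a \emph{test oracle}. Section 6 of \cite{BD} observes that it involves the whole set $T(x)$, and poses the problem of finding an implementable linesearch. We interpret this as asking for an algorithm that works with an \emph{element oracle}, which returns one element of $T(x)$, as a subgradient oracle does in nonsmooth optimization.

The second concerns local boundedness. The notion of continuity in \cite{BD} was chosen because it suits unbounded values, and the point-to-set operator used in the experiments \cite[Example 5.4]{BD} has rays as values. That operator is not locally bounded, so the convergence theorem does not cover it.

In the present paper we determine how far both improvements can go. Table~\ref{tab} states when there is an algorithm whose iterates converge to a point of $S_*$ for every continuous $T$ with $S_0\neq\emptyset$ and the listed properties, whichever valid answers the oracle gives. A set is \emph{strictly convex} if its boundary contains no segment.

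\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Further properties of $T$ & Test oracle & Element oracle\\
\hline
locally bounded, convex values & always \cite{BD} & always\\
locally bounded & always \cite{BD} & never\\
convex values & always & iff $n=2$ or $C$ is strictly convex\\
none & iff $n=2$ & never\\
\hline
\end{tabular}
\caption{Existence of a convergent algorithm on a given set $C$ (Theorem \ref{main}).}\label{tab}
\end{table}

The second row answers the question of \cite{BD} negatively, in the above interpretation. Operators with at most two values at each point suffice for this. The last row shows that, for $n\ge3$, local boundedness cannot simply be deleted from the convergence theorem for Algorithm F, or for any other algorithm built on the same primitive. In the third row the answer depends on the shape of the feasible set. A ball in $\RR^3$ admits a convergent algorithm, and so does a square in $\RR^2$, but a cube in $\RR^3$ does not, even if all values of $T$ are rays.

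The negative results hold for randomized algorithms with unlimited memory and computation. The algorithms behind the positive results query a dense set of points. They show that the counterexamples are sharp, and we claim no efficiency for them.

Let us compare this with earlier work. Iusem and Lucambio P\'erez \cite{IL} showed that a direct extension of the extragradient method can fail for point-to-set monotone operators. Their example concerns one method, whereas ours concern all methods. Konnov's combined relaxation methods \cite{K} use single elements of operators with convex compact values, and we include the first row of Table~\ref{tab} only for completeness.

Several later algorithms keep a strong form of access to $T$. The linesearch in \cite{DSU} maximizes a linear function over $T(x)$, the method in \cite{D} uses an oracle for the dual gap, and the ellipsoid method in \cite{SFJ} uses resolvents. For Lipschitz point-to-point operators with $S_0\ne\emptyset$, Anagnostides, Farina, Sandholm and Zhang \cite{AFSZ} solve \eqref{prob} approximately in polynomial time. Their query lower bounds concern Problem \eqref{dual}. We know of no earlier result that excludes all algorithms for Problem \eqref{prob} when $T$ is continuous and $S_0\ne\emptyset$.

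The paper is arranged as follows. Section \ref{preli} collects definitions and auxiliary results. Section \ref{model} describes the oracles and an algorithm, whose convergence is studied in Section \ref{conver}. Section \ref{examples} contains the counterexamples and completes the classification. Section \ref{conclu} gives our conclusions.

\section{Preliminaries}\label{preli}

We use the Euclidean inner product and norm, and write $P_A$ for the projection onto a nonempty closed convex set $A$. The symbols $\inte$, $\ri$ and $\partial$ denote interior, relative interior and boundary. Segments and intervals have positive length, and $\RR_+=[0,\infty)$. For a closed ball $B$, the concentric ball of twice the radius is $2B$. The tangent cone $\Tan(a)$ at $a\in C$ is the closure of $\RR_+(C-a)$. Finally,
\[
H(x,u):=\{y\in\RR^n:\la u,y-x\ra\le0\}.
\]
Thus $S_0\subseteq H(x,u)$ whenever $x\in C$ and $u\in T(x)$.

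\begin{definition}
An operator $T:C\rightrightarrows\RR^n$ with nonempty values is
\begin{enumerate}[label=(\alph*)]
\item \emph{inner-semicontinuous} (ISC) if, whenever $x_j\to x$ in $C$ and $u\in T(x)$, there are $u_j\in T(x_j)$ with $u_j\to u$;
\item \emph{continuous} if it is ISC and has a closed graph;
\item \emph{locally bounded} if each point of $C$ has a neighborhood $U$ with $T(C\cap U)$ bounded.
\end{enumerate}
\end{definition}

We recall two standard facts. The second is the minimax theorem.

\begin{fact}\label{facts}
\begin{enumerate}[label=(\roman*)]
\item If closed convex sets $A_1\supseteq A_2\supseteq\cdots$ have nonempty intersection $A$, then $P_{A_k}(x)\to P_A(x)$ for every $x$.
\item If $A,A'\subset\RR^n$ are nonempty, convex and compact, then
\[
\max_{u\in A}\min_{d\in A'}\la u,d\ra=\min_{d\in A'}\max_{u\in A}\la u,d\ra .
\]
\end{enumerate}
\end{fact}

\subsection{Some useful results}

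The first lemma is a local form of \cite[Proposition 2.3]{BD}, with the same proof. It implies that $S_0\subseteq S_*$.

\begin{lemma}\label{minty}
Let $T$ be ISC, let $U$ be an open set containing $y\in C$, and let $D'$ be a dense subset of $C\cap U$. Suppose that $\la u,x-y\ra\ge0$ for all $x\in D'$ and $u\in T(x)$. Then the same holds for all $x\in C\cap U$. Moreover, $\la w,z-y\ra\ge0$ for all $w\in T(y)$ and $z\in C$, so that $y\in S_*$.
\end{lemma}
\begin{proof}
The first claim follows from inner-semicontinuity by taking limits. For the second, put $x_j=y+(z-y)/j$ and take $u_j\in T(x_j)$ with $u_j\to w$. The first claim gives $\la u_j,z-y\ra\ge0$ for large $j$.
\end{proof}

The next lemma will identify the solutions in our examples.

\begin{lemma}\label{sol}
Let $a\in S_0$, and let $x$ and $u$ satisfy \eqref{prob}. Then $\la u,x-a\ra=0$, and $\la u,p\ra\ge0$ for all $p\in\Tan(a)$.
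\end{lemma}
\begin{proof}
The equality follows from \eqref{dual} and from \eqref{prob} with $z=a$. Hence $\la u,z-a\ra=\la u,z-x\ra\ge0$ for all $z\in C$.
\end{proof}

Convex values restrict the directions in which $T$ can be unbounded near a dual solution. The first part of the following lemma is a standard recession argument; see \cite[Chapters 3--4]{RW}.

\begin{lemma}\label{rec}
Let $T$ be continuous with convex values. Suppose that $x_j\to y$ in $C$, $u_j\in T(x_j)$, $\|u_j\|\to\infty$ and $u_j/\|u_j\|\to v$. Then $T(y)+\RR_+v\subseteq T(y)$. If $y\in S_0$, then also $\la v,q-y\ra>0$ for every $q\in\inte C$.
\end{lemma}
\begin{proof}
Let $w\in T(y)$ and $t\ge0$, and take $w_j\in T(x_j)$ with $w_j\to w$. For large $j$ the point $(1-t/\|u_j\|)w_j+tu_j/\|u_j\|$ belongs to $T(x_j)$. Its limit $w+tv$ therefore belongs to $T(y)$.

If $y\in S_0$, Lemma \ref{minty} gives $\la w+tv,z-y\ra\ge0$ for all $t\ge0$ and $z\in C$. So $\la v,\cdot-y\ra$ is nonnegative on $C$. Since $v\ne0$, it is positive on $\inte C$.
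\end{proof}

The last lemma supplies a direction that is not available in the plane.

\begin{lemma}\label{geom}
Let $n\ge3$, and let $I\subseteq\partial C$ be a segment with unit direction $e$. There are $\nu$ and $p$ such that $e,\nu,p$ are orthonormal and, for every $a\in\ri I$,
\begin{equation}\label{nup}
p\in\Tan(a)\qquad\text{and}\qquad\la\nu,z-a\ra\ge0\quad\forall z\in C.
\end{equation}
\end{lemma}
\begin{proof}
For $a\in\ri I$ the convex cone $\Tan(a)$ contains $\RR e$. Writing $z-a'=(z-a)+(a-a')$, we see that it does not depend on $a\in \ri I$. It has the form $\RR e+V$, where $V$ is a closed convex cone in $e^\perp$. We have $V\ne\{0\}$ because $\inte C\ne\emptyset$, and $V\neq e^\perp$ because $a\in\partial C$.

Since $n\ge3$, the unit sphere of $e^\perp$ is connected. Hence it contains a point $p$ of the boundary of $V$ in $e^\perp$. Take a unit vector $\nu\in e^\perp$ with $\la\nu,q-p\ra\ge0$ for all $q\in V$. The choices $q=0$ and $q=2p$ give $\la\nu,p\ra=0$, and \eqref{nup} follows.
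\end{proof}

\section{The oracles and the algorithm}\label{model}

We keep the numbering of the assumptions in \cite{BD}, and add a fifth.
\begin{enumerate}[leftmargin=0.6in,label=({\bf A\arabic*})]
\item $T(x)\ne\emptyset$ for every $x\in C$.
\item $T$ is continuous.
\item $T$ is locally bounded.
\item $S_0\ne\emptyset$.
\item $T(x)$ is convex for every $x\in C$.
\end{enumerate}
An operator is \emph{admissible} if it satisfies (A1), (A2) and (A4).

We work in the black-box model of \cite{NY}, with two types of query.
\begin{itemize}
\item An \emph{evaluation} is a point $x\in C$. Any $u\in T(x)$ is a correct answer.
\item A \emph{test} is a triple $(x,d,c)$ with $x\in C$, $d\in\RR^n\setminus\{0\}$ and $c\in\RR$. Any $u\in T(x)$ with $\la u,d\ra\ge c$ is a correct answer. If there is no such $u$, the correct answer is ``none''.
\end{itemize}
An \emph{element oracle} for $T$ assigns a correct answer $\tau(x)$ to each evaluation $x$. A \emph{test oracle} assigns a correct answer to each evaluation and each test.

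\begin{definition}
A \emph{method} on $C$ is a sequence of Borel maps that produce an iterate $x^k$ and the next query from the first $k$ answers and a seed $\omega$. The maps are defined for all strings of answers, and $\omega$ is uniformly distributed in $[0,1]$. The method is \emph{deterministic} if it ignores $\omega$. It \emph{succeeds} if $(x^k)_{k\in\NN}$ converges to a point of $S_*$.

Fix one of the two kinds of oracle. A class of operators is \emph{solvable} if some deterministic method succeeds for every operator in the class and every oracle for it. The class is \emph{strongly unsolvable} if, for every method, there are an operator in the class and an oracle for it such that the probability of success is zero.
\end{definition}

An algorithm that makes several queries per iteration fits this definition by repeating its current iterate. An algorithm that stops repeats its output.

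\begin{remark}\label{algF}
Algorithm F of \cite{BD} is a deterministic method with a test oracle. Given $u\in T(x)$ and $z=P_C(x-\beta u)\ne x$, its linesearch makes the tests
\[
\big(\alpha z+(1-\alpha)x,\ x-z,\ \delta\la u,x-z\ra\big)
\]
for decreasing values of $\alpha$, until an element is returned. Its other uses of $T$ are evaluations. No rule for choosing the elements is prescribed.
\end{remark}

We now describe the algorithm used for the positive results. Fix a countable dense subset $D$ of $C$ such that $D\cap\partial C$ is dense in $\partial C$. Arrange in one sequence all evaluations at points of $D$ and, if tests are allowed, all tests $(x,d,c)$ with $x\in D$ and $d,c$ rational.

A \emph{candidate} is a pair $(B,\Pi)$. Here $B$ is a convex compact set, and $\Pi$ is a property of the sequence of answers which, if false, is refuted by finitely many answers. The algorithm follows the first candidate not yet ruled out, as in Gold's identification by enumeration \cite{G}. As in \cite{BD}, it keeps all cuts and projects the initial point.

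\begin{center}\fbox{\begin{minipage}{0.95\textwidth}
{\bf Algorithm D} (dense queries). Given a list of candidates $(B_j,\Pi_j)$, possibly empty.

\smallskip
{\bf Initialization:} Take $x^0\in C$, and set $L_0:=C$ and $k\leftarrow1$.

\smallskip
{\bf Step 1:} Make the $k$th query. If it is made at $x$ and returns $u$, set $L_k:=L_{k-1}\cap H(x,u)$. If it returns ``none'', set $L_k:=L_{k-1}$.

\smallskip
{\bf Step 2:} Find the least $j\le k$ such that $\Pi_j$ has not been refuted and $B_j\cap L_k\ne\emptyset$, and set $x^k:=P_{B_j\cap L_k}(x^0)$. If there is no such $j$, set $x^k:=P_{L_k}(x^0)$.

\smallskip
{\bf Step 3:} Set $k\leftarrow k+1$ and go to Step 1.
\end{minipage}}\end{center}

\section{Convergence analysis}\label{conver}

In this section $T$ is admissible. The set $L:=\bigcap_kL_k$ is closed and convex, and it contains $S_0$. We say that a candidate $(B,\Pi)$ \emph{survives} if $\Pi$ is true and $B\cap L\ne\emptyset$. We begin by stating what a list of candidates has to achieve.

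\begin{proposition}\label{prio}
Algorithm D succeeds provided that
\begin{enumerate}[label=(\roman*)]
\item $B\cap L\subseteq S_*$ for every surviving candidate $(B,\Pi)$ in the list, and
\item some candidate in the list survives, or $L$ is a singleton.
\end{enumerate}
\end{proposition}
\begin{proof}
By compactness, a candidate that does not survive is ruled out in Step 2 from some iteration on. If $j$ is the first surviving index, then $x^k=P_{B_j\cap L_k}(x^0)$ for large $k$. By Fact \ref{facts}(i), the iterates converge to a point of $B_j\cap L\subseteq S_*$.

Suppose instead that $L=\{a\}$. Then $a\in S_0\subseteq S_*$. For $\varepsilon>0$, the nested compact sets $\{y\in L_k:\|y-a\|=\varepsilon\}$ have empty intersection, so they are empty for large $k$. Since $L_k$ is convex and contains $a$ and $x^k$, we get $\|x^k-a\|<\varepsilon$ for those $k$.
\end{proof}

Consider first a test oracle. For $x\in D$, let $h_x(d):=\sup\{\la u,d\ra:u\in T(x)\}$. Let $\tilde h_x(d)$ be the same supremum taken only over the elements returned by queries at $x$. Note that
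\begin{equation}\label{inL}
\tilde h_x(y-x)\le0\qquad\forall x\in D,\ \forall y\in L.
\end{equation}
The next lemma gives a condition under which the tests miss no cut.

\begin{lemma}\label{supp}
Let $x\in D$. If $\tilde h_x$ is finite at $n$ linearly independent vectors, then $\la u,x-y\ra\ge0$ for all $u\in T(x)$ and $y\in L$.
\end{lemma}
\begin{proof}
Both $h_x$ and $\tilde h_x$ are sublinear and lower semicontinuous. If $d\neq0$ and $c<h_x(d)$ are rational, the test $(x,d,c)$ returns an element, so $\tilde h_x(d)\ge c$. Hence $h_x\le\tilde h_x$ on $\QQ^n$.

By hypothesis, the convex cone on which $\tilde h_x$ is finite has nonempty interior $\Omega$. As $\tilde h_x$ is continuous on $\Omega$ and $h_x$ is lower semicontinuous, $h_x\le\tilde h_x$ on $\Omega$. Take $d_0\in\Omega$ and $y\in L$. By \eqref{inL}, we have $y-x+td_0\in\Omega$ for $t>0$, and
\[
h_x(y-x)\le\liminf_{t\downarrow0}h_x(y-x+td_0)\le\liminf_{t\downarrow0}\big(\tilde h_x(y-x)+t\tilde h_x(d_0)\big)\le0.\qedhere
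\]
\end{proof}

\begin{theorem}\label{postest}
With a test oracle, the following classes are solvable:
\begin{enumerate}[label=(\alph*)]
\item the admissible operators satisfying {\rm(A3)};
\item all admissible operators, if $n=2$;
\item the admissible operators satisfying {\rm(A5)}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is the result of \cite{BD}, and it also follows from the argument for (b). Fix $a\in S_0$.

For (a) and (b) we use the empty list, so that $x^k\to P_L(x^0)$. It suffices to prove that every $y\in L\setminus\{a\}$ belongs to $S_0$. In case (a), Lemma \ref{supp} applies at every $x\in D$. In case (b), it applies at every $x\in D$ off the line through $a$ and $y$, because $\tilde h_x$ is finite at $a-x$ and $y-x$ by \eqref{inL}. In both cases these points are dense in $C$. Lemma \ref{minty} with $U=\RR^n$ gives $y\in S_0$.

For (c), take one candidate for each closed ball $B$ with rational center and radius, each basis $d_1,\dots,d_n$ of rational vectors, and each $m\in\NN$. Its property is
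\[
\tilde h_x(d_i)\le m\qquad\forall x\in D\cap2B,\quad i=1,\dots,n.
\]
If this is false, a single answer refutes it. If the candidate survives, Lemma \ref{supp} applies at all points of $D\cap 2B$. Lemma \ref{minty} with $U=\inte 2B$ then gives $B\cap L\subseteq S_*$.

It remains to find a survivor. Choose a rational basis with $a-d_i\in\inte C$ for all $i$. We claim that $\la u,d_i\ra$ is bounded above for $u\in T(x)$ and $x\in C$ near $a$. Otherwise there are $x_j\to a$ and $u_j\in T(x_j)$ with $\la u_j,d_i\ra\to\infty$. A cluster point $v$ of $u_j/\|u_j\|$ satisfies $\la v,d_i\ra\ge0$, which contradicts Lemma \ref{rec} with $q=a-d_i$. So the candidate with this basis, a small ball $B$ containing $a$, and a large $m$ survives. Proposition \ref{prio} completes the proof.
\end{proof}

We turn to element oracles, where the boundary of $C$ matters.

\begin{theorem}\label{poselem}
With an element oracle, the following classes are solvable:
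\begin{enumerate}[label=(\alph*)]
\item the admissible operators satisfying {\rm(A3)} and {\rm(A5)};
\item the admissible operators satisfying {\rm(A5)}, if $C$ is strictly convex or $n=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take one candidate for each closed ball $B$ with rational center and radius and each $m\in\NN$. Its property is that $\|\tau(x)\|\le m$ for all $x\in D\cap2B$.

Suppose that such a candidate survives, and let $y\in B\cap L$. Put $A:=\{u\in T(y):\|u\|\le m\}$, a convex compact set. Given $z\in C$, choose $x_j\in D$ within $j^{-2}$ of $y+(z-y)/j$. Then $j(x_j-y)\to z-y$ and $\la\tau(x_j),x_j-y\ra\ge0$. Also $\|\tau(x_j)\|\le m$ for large $j$. So $(\tau(x_j))$ has a cluster point $u\in A$, and $\la u,z-y\ra\ge0$. By Fact \ref{facts}(ii), a single $u\in A$ satisfies this inequality for all $z\in C$ with $\|z-y\|\le1$, and hence for all $z\in C$. Thus $y\in S_*$, which is condition (i) of Proposition \ref{prio}.

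For condition (ii), fix $a\in S_0$. If $\tau$ is bounded on the points of $D$ near $a$, some candidate survives. This proves (a). For (b) we may assume that $L$ is not a singleton. There are two cases.

\medskip
{\bf Case 1:} $L$ contains a point $q\in\inte C$. Suppose that $x_j\in D$, $x_j\to a$ and $\|\tau(x_j)\|\to\infty$. Since $\la\tau(x_j),q-x_j\ra\le0$, a cluster point $v$ of $\tau(x_j)/\|\tau(x_j)\|$ satisfies $\la v,q-a\ra\le0$. This contradicts Lemma \ref{rec}. So $\tau$ is bounded on $D$ near $a$, and a candidate survives.

\medskip
{\bf Case 2:} $L\subseteq\partial C$. Then $\partial C$ contains a segment, so $n=2$. In the plane we enlarge the list from the outset. For all $y^-,y,y^+\in D$ such that $[y^-,y^+]$ is a segment in $\partial C$ with $y$ in its relative interior, we include the candidate with $B=\{y\}$ and the property ``$y^-,y^+\in L$''.

Near a relative interior point of a boundary segment, the planar set $C$ coincides with a half-plane. So the relative interior of such a segment is open in $\partial C$, and $D$ is dense in it. Since $L$ contains a boundary segment, one of the new candidates survives.

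\medskip
Finally, we check condition (i) for any surviving candidate of the new kind. Let $\nu$ be the inner unit normal of $C$ at $y$. It suffices to find a nonnegative multiple of $\nu$ in $T(y)$. From $\la\tau(y),y^\pm-y\ra\le0$ we get $\tau(y)=s\nu$ for some $s\in\RR$. For large $j$, choose $x_j\in D$ within $j^{-2}$ of $y+\nu/j$. The elements $u_j:=\tau(x_j)$ satisfy
\[
\la u_j,y^\pm-x_j\ra\le0,\qquad\la u_j,j(x_j-y)\ra\ge0,
\]
where $j(x_j-y)\to\nu$. If $(u_j)$ has a cluster point, these inequalities put it in $T(y)\cap\RR_+\nu$. Otherwise $\|u_j\|\to\infty$, and they give $u_j/\|u_j\|\to\nu$. Then $(s+|s|)\nu\in T(y)$ by Lemma \ref{rec}.
\end{proof}

\section{Counterexamples}\label{examples}

We show that Theorems \ref{postest} and \ref{poselem} cover all solvable cases of Table~\ref{tab}. In the first group of examples, the answers do not determine the solution. In the second group they do, but no method can settle on one solution.

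\subsection{Operators that hide their solution}

If all answers come from a countable set, then a method with a fixed seed has only countably many possible queries. The next lemma uses this to keep the method away from every informative query.

\begin{lemma}\label{hide}
Let $\theta$ and $b$ be independent random vectors with values in compact sets $\Theta$ and $K_0$, and suppose that the law of $b$ has no atoms. For $a\in\Theta+K_0$, let $T_a$ be an operator with $S_*=\{a\}$, and assume that $\{(a,x,u):u\in T_a(x)\}$ is closed.

Fix a kind of oracle and a countable set $G\subset\RR^n$. Suppose that for each query, with probability one, some $u\in G$ is a correct answer for all the operators $T_a$ with $a\in\theta+K_0$. Then the family $(T_a)$ is strongly unsolvable.
\end{lemma}
\begin{proof}
Enumerate $G$. Given $(\theta,b)$, define an oracle for $T_{\theta+b}$ as follows. If some element of $G$ is a correct answer for all $a\in\theta+K_0$, return the first one, and call it a \emph{common answer}. Otherwise return any correct answer. By the closedness assumption, the common answer and its existence are Borel functions of the query and $\theta$.

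Fix a method. Let $E$ be the Borel set of pairs $(\omega,\theta)$ for which the run can be continued forever with common answers. For fixed $\omega$, the queries that follow finite strings of answers from $G$ form a countable set. With probability one all of them have common answers. Hence $\PP(E)=1$.

On $E$ the iterates are functions of $(\omega,\theta)$ alone. They converge to $\theta+b$ for at most one value of $b$, and this value has probability zero. By Fubini's theorem, there is a pair $(\theta,b)$ for which almost every seed leads to failure.
\end{proof}

\begin{example}\label{ex1}
For $a\in C$, let
\[
T_a(x):=\{x-a\}\cup\{u\in\RR^n:\la u,x-a\ra\ge1\}.
\]
The graph is closed, jointly in $(a,x,u)$. The element $x-a$ depends continuously on $x$. If $\la u,x-a\ra\ge1$ and $x_j\to x$, then $u_j:=\frac{\la u,x-a\ra}{\la u,x_j-a\ra}u$ lies in $T_a(x_j)$ for large $j$, and $u_j\to u$. So $T_a$ is continuous. We have $T_a(a)=\{0\}$, and $\la u,x-a\ra>0$ for all $x\ne a$ and $u\in T_a(x)$. Hence $T_a$ is admissible and $S_0=S_*=\{a\}$.
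\end{example}

\begin{theorem}\label{neg1}
The operators of Example \ref{ex1} form a strongly unsolvable class for test oracles if $n\ge3$, and for element oracles if $n\ge2$.
\end{theorem}
\begin{proof}
Take a closed ball $\Theta$ and a segment $K_0$ with $\Theta+K_0\subseteq C$, and let $\theta$ and $b$ be uniform on them. Put $K:=\theta+K_0$ and $G:=\ZZ^n$. We verify the last hypothesis of Lemma \ref{hide}.

Consider an evaluation at $x$. With probability one $x\notin K$, because $x-K_0$ is a null set. Then some $u$ satisfies $\la u,x-a\ra>0$ for all $a\in K$. Such vectors form an open cone, so one of them lies in $\ZZ^n$. A large integer multiple of it belongs to $T_a(x)$ for all $a\in K$.

Now let $n\ge3$, and consider a test $(x,d,c)$. The ray $x+\RR_+d$ meets $K$ only if $\theta\in x+\RR_+d-K_0$. This set lies in a plane, so the event has probability zero. When the ray misses $K$, the convex hull of $\{d\}\cup(x-K)$ does not contain $0$. Indeed, $\lambda d+(1-\lambda)(x-a)=0$ with $\lambda\in[0,1]$ and $a\in K$ would force $\lambda<1$ and put $a$ on the ray. As before, some integer vector has positive inner product with every point of this compact convex hull. A large integer multiple $u$ of it satisfies $\la u,d\ra\ge c$ and $\la u,x-a\ra\ge1$ for all $a\in K$.
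\end{proof}

By Remark \ref{algF}, this applies in particular to the algorithm of \cite{BD}.

\begin{corollary}
Let $n\ge3$. For any initial point and parameters, there are an operator satisfying {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, with $S_0=S_*$, and a run of Algorithm F that neither stops at a solution nor converges to one.
\end{corollary}

The next example has convex values. By Lemma \ref{rec}, such an operator is bounded near any dual solution in $\inte C$, so we place the solution on the boundary.

\begin{example}\label{ex2}
Let $a\in\partial C$, and let $\nu$ and $p$ satisfy \eqref{nup}, with $\|\nu\|=1$, $\|p\|\le1$ and $\la\nu,p\ra=0$. Write $r:=x-a$. Let $T_a(x)$ be the set of all $u$ such that
\begin{equation}\label{three}
\la u,r\ra\ge0,\qquad \big\la u,2r-\|r\|p\big\ra\ge\tfrac12\|r\|^2,\qquad \dist(u,\RR_+\nu)\le\|r\|\big(2+\la u,\nu\ra\big).
\end{equation}
\end{example}

\begin{proposition}
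The operator of Example \ref{ex2} is admissible, satisfies {\rm(A5)}, and has $S_0=S_*=\{a\}$.
\end{proposition}
\begin{proof}
The constraints \eqref{three} are convex in $u$ and continuous in $(a,x,u)$. So the values are convex and the graph is jointly closed. Since $\la\nu,r\ra\ge0$, the vector $u=r+t\nu$ with $t\ge0$ satisfies
\[
\la u,r\ra\ge\|r\|^2,\qquad\la u,2r-\|r\|p\ra\ge\|r\|^2,\qquad\dist(u,\RR_+\nu)\le\|r\|,\qquad\la u,\nu\ra\ge0.
\]
Hence $r+\RR_+\nu\subseteq T_a(x)$. As $T_a(a)=\RR_+\nu$, this gives (A1) and inner-semicontinuity at $a$.

If $x\ne a$, then $r$ satisfies the three constraints strictly. So does $(1-s)u+sr$ for $u\in T_a(x)$ and $s\in(0,1]$. This vector therefore lies in $T_a(x')$ for all $x'\in C$ near $x$. Letting $s\to0$ gives inner-semicontinuity at $x$.

The first constraint says that $a\in S_0$. If $x$ and $u$ satisfy \eqref{prob}, Lemma \ref{sol} gives $\la u,r\ra=0$ and $\la u,p\ra\ge0$. The second constraint then forces $r=0$.
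\end{proof}

\begin{theorem}\label{neg2}
Let $n\ge3$, and suppose that $C$ is not strictly convex. Then the operators of Example \ref{ex2} form a strongly unsolvable class for element oracles.
\end{theorem}
\begin{proof}
Take $I,e,\nu,p$ from Lemma \ref{geom}. Let $F\supseteq I$ be the set of minimizers of $\la\nu,\cdot\ra$ on $C$. We shall choose $\theta$ and $K_0$ so that each fixed point lies outside $K:=\theta+K_0$ with probability one. We also arrange that, for each $x\in C\setminus K$, some $v$ in the countable group $G:=\ZZ^n+\ZZ\nu+\ZZ p$ satisfies
\begin{equation}\label{v}
\la v,x-a\ra\ge0\quad\text{and}\quad\big\la v,2(x-a)-\|x-a\|p\big\ra>0\qquad\forall a\in K.
\end{equation}

{\bf Case 1:} $\dim F\ge2$. Replace $p$ by $0$, so that \eqref{nup} holds for every $a\in F$. Take non-parallel segments $\Theta$ and $K_0$ with $\Theta+K_0\subseteq F$, and let $\theta$ and $b$ be uniform on them. A given point lies in $K$ for at most one value of $\theta$. If $x\notin K$, an integer vector that strictly separates $x$ from the segment $K$ satisfies \eqref{v}.

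\medskip
{\bf Case 2:} $\dim F=1$. Take a Cantor set $K_0\subset\RR e$ of length zero and a segment $\Theta\subset I$ with $\Theta+K_0\subset\ri I$. Let $\theta$ be uniform on $\Theta$, and give $b$ an atomless law on $K_0$. A given $x$ lies in $K$ only if $\theta\in x-K_0$, which has probability zero. If $x\notin F$, then $v=\nu$ satisfies \eqref{v}. If $x\in F\setminus K$, then $x-a$ is a nonzero multiple of $e$ for all $a\in K$, and $v=-p$ satisfies \eqref{v}.

\medskip
In both cases, fix $x\notin K$ and consider $u:=Mv+M'\nu\in G$ with $M,M'\in\NN$. By \eqref{v} and the compactness of $K$, we can choose $M$ so that $Mv$ satisfies the first two constraints in \eqref{three} for all $a\in K$. Adding $M'\nu$ preserves them, since $\la\nu,x-a\ra\ge0$ and $\la\nu,p\ra=0$.

The left side of the third constraint is at most $M\|v\|$. Since $\dist(x,K)>0$, its right side tends to infinity with $M'$, uniformly for $a\in K$. So for large $M'$ we have $u\in T_a(x)$ for all $a\in K$, and Lemma \ref{hide} applies.
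\end{proof}

\subsection{Operators that force oscillation}

Under (A3) the oracle cannot return large elements, and a different obstruction is needed. We show that an admissible operator can encode the search for a zero of a nonnegative continuous function. A \emph{scalar method} is defined like a method, except that it queries values of a function $\psi:\RR\to[0,1]$ and has real iterates $t_k$.

The proof of the next lemma combines two known devices. One is to alter a function where it has not been sampled, as in global optimization \cite{SB}. The other is the majority-vote argument of computability theory; see, e.g., \cite{JS}.

\begin{lemma}\label{zero}
For every scalar method and every compact interval $J$, there is a continuous $\psi:\RR\to[0,1]$ with a zero in $J$ such that $(t_k)_{k\in\NN}$ converges to a zero of $\psi$ with probability zero.
\end{lemma}
\begin{proof}
Let $A_1,A_2,\dots$ list the intervals of seeds with rational endpoints. We construct positive continuous functions $\psi_k$, compact intervals $I_\sigma$ indexed by binary words, and bits $i_k(l)$ for $1\le l\le k$. Start with $\psi_0\equiv1$, $I_\emptyset=J$, and $i_l(l)=0$ for all $l$.

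At stage $k\ge1$, let $N_k(l,i)$ be the number of $j\in\{l,\dots,k\}$ with $i_j(l)=i$. For a word $\sigma$ of length $k$, put
\[
\lambda_\sigma:=\sum_{l=1}^k2^{-l-N_k(l,\sigma_l)}\in(0,1).
\]
For each word $\rho$ of length $k-1$, choose disjoint compact intervals $J_{\rho0},J_{\rho1}\subset\inte I_\rho$. Let $\psi_k$ equal $\psi_{k-1}$ outside the interiors of these $I_\rho$, equal $\lambda_\sigma$ on each $J_\sigma$ with $|\sigma|=k$, and interpolate linearly on the remaining gaps.

Run the method for $k$ steps on $\psi_k$. Choose compact intervals $I_\sigma\subset\inte J_\sigma$, for $|\sigma|=k$, such that their union $\Gamma_k$ contains one of these $k$ queries with probability at most $1/k$. This is possible because the sum of the laws of the queries is a finite measure, while $\inte J_\sigma$ contains arbitrarily many disjoint intervals. For $l\le k$, define
\[
U(l,i):=\bigcup\{\inte J_\sigma:|\sigma|=l,\ \sigma_l=i\},\qquad \pi_k(l,i):=\PP\big(t_k\in U(l,i)\mid A_l\big),
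\]
where the probability refers to the run on $\psi_k$. The open sets $U(l,0)$ and $U(l,1)$ are disjoint. To finish the stage, set $i_{k+1}(l):=1-i_k(l)$ if $\pi_k(l,i_k(l))>2/3$, and $i_{k+1}(l):=i_k(l)$ otherwise.

We now pass to the limit. Let $N(l,i):=\lim_kN_k(l,i)$, with the convention $2^{-\infty}=0$. If $|\sigma|=k$ and $\sigma'$ extends $\sigma$, then
\[
|\lambda_{\sigma'}-\lambda_\sigma|\le\eta_k:=2^{-k}+\sum_{l=1}^k2^{-l}\max_{i\in\{0,1\}}\big(2^{-N_k(l,i)}-2^{-N(l,i)}\big),
\]
and $\eta_k\to0$ by dominated convergence. For $j\ge k$ we have $\psi_j=\psi_k$ outside $\Gamma_k$. On $I_\sigma$, the values of $\psi_j$ are convex combinations of $\lambda_\sigma$ and such numbers $\lambda_{\sigma'}$. Thus $\sup|\psi_j-\psi_k|\le\eta_k$. So $\psi_k$ converges uniformly to a continuous function $\psi$, and $\psi=\psi_k>0$ outside $\Gamma_k$.

A point $t\in\bigcap_k\Gamma_k$ determines an infinite word $\sigma$, every infinite word occurs, and $\psi(t)=\sum_l2^{-l-N(l,\sigma_l)}$. Hence $t$ is a zero exactly when $N(l,\sigma_l)=\infty$ for all $l$. For each $l$ at least one of the two counts is infinite, so $\psi$ has a zero in $J$.

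Finally, run the method on $\psi$, and let $E$ be the Borel set of seeds for which $(t_k)$ converges to a zero. Fix $l$, and let $E_i$ be the event that $(t_k)$ converges to a point of $U(l,i)$. Then $E$ is covered by those $E_i$ with $N(l,i)=\infty$. The runs on $\psi$ and $\psi_k$ agree for $k$ steps except with probability at most $1/k$. Since $U(l,i)$ is open, Fatou's lemma gives
\[
\PP(E_i\mid A_l)\le\liminf_k\pi_k(l,i).
\]

If $i_k(l)$ is eventually equal to $i$, then $E\subseteq E_i$ and $\pi_k(l,i)\le2/3$ for large $k$. Otherwise each of $\pi_k(l,0)$ and $\pi_k(l,1)$ exceeds $2/3$ infinitely often. Their sum is at most one, so both lower limits are at most $1/3$. In either case $\PP(E\mid A_l)\le2/3$. As this holds for every $l$, the Lebesgue density theorem gives $\PP(E)=0$.
\end{proof}

\begin{theorem}\label{neg3}
With an element oracle, the following classes are strongly unsolvable:
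\begin{enumerate}[label=(\alph*)]
\item the admissible operators whose values consist of at most two vectors, of equal norm not exceeding one;
\item the admissible operators whose values are rays, if $n\ge3$ and $C$ is not strictly convex.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use the same maps. Suppose that $e$ is a unit vector, $J$ is a compact interval with $Je\subseteq C$, and $\psi:\RR\to[0,1]$ is continuous with a zero $t_*\in J$. Put $a:=t_*e$. For $x\in C$, write
\[
t:=\la x,e\ra,\qquad w:=x-te,\qquad r:=x-a.
\]
For a unit vector $v\perp e$, define $f_v(a):=0$ and
\[
f_v(x):=\psi(t)\Big(v+2\max\{0,-\la v,r\ra\}\frac{r}{\|r\|^2}\Big)\qquad(x\ne a).
\]
The vector in parentheses is $v$ or its reflection in $r^\perp$. Since $\la v,r\ra=\la v,w\ra$, we have
\begin{equation}\label{fv}
\|f_v(x)\|=\psi(t),\qquad\la f_v(x),r\ra=\psi(t)|\la v,w\ra|,\qquad f_v(x)=\psi(t)v\ \text{ if }\la v,w\ra\ge0.
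\end{equation}
The first identity shows that $f_v$ is continuous at $a$, and hence on $C$.

From these maps we shall build an admissible operator all of whose solutions satisfy $\psi(t)=0$. Its oracle will be a fixed Borel function of $x$ and $\psi(t)$, not involving $t_*$. Any method then induces a scalar method with iterates $\la x^k,e\ra$, and success forces these to converge to a zero of $\psi$. The function $\psi$ given by Lemma \ref{zero} for this scalar method proves the claim.

\medskip
(a) After a translation, choose $e$ and $J$ with $Je\subset\inte C$, and fix a unit vector $v\perp e$. Let
\[
T(x):=\{f_v(x),f_{-v}(x)\}.
\]
This operator is continuous, and $a\in S_0$ by \eqref{fv}. If $x$ and $u$ satisfy \eqref{prob}, Lemma \ref{sol} with $\Tan(a)=\RR^n$ gives $u=0$, so $\psi(t)=0$. By \eqref{fv}, the oracle may return $\psi(t)v$ when $\la v,w\ra\ge0$, and $-\psi(t)v$ otherwise.

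\medskip
(b) Take $I,e,\nu,p$ from Lemma \ref{geom}. After a translation, choose $J$ with $Je\subset\ri I$. Put $f:=f_{-p}$ and
\[
g(x):=(1+\|w\|)(\nu+w)-\|w\|^2f(x),\qquad T(x):=f(x)+\RR_+g(x).
\]
We have $\la\nu,r\ra\ge0$, $\la w,r\ra=\|w\|^2$ and $0\le\la f(x),r\ra\le\|w\|$. Therefore
\begin{equation}\label{g}
\la g(x),r\ra\ge\|w\|^2.
\end{equation}
Also $g(x)=\nu$ when $w=0$. So the continuous map $g$ never vanishes, and $T$ is a continuous operator whose values are rays. By \eqref{fv} and \eqref{g}, $a\in S_0$.

Suppose that $x$ and $u=f(x)+sg(x)$, with $s\ge0$, satisfy \eqref{prob}, and that $\psi(t)>0$. Lemma \ref{sol} gives $\la u,r\ra=0$. By \eqref{fv} and \eqref{g}, it follows that $\la p,w\ra=0$ and $s\|w\|^2=0$. Hence $u=-\psi(t)p+s\nu$, so $\la u,p\ra<0$. This contradicts Lemma \ref{sol}, because $p\in\Tan(a)$.

When $w=0$, the oracle returns $f(x)=-\psi(t)p$. When $w\ne0$, it returns
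\[
f(x)+\frac{g(x)}{\|w\|^2}=\frac{1+\|w\|}{\|w\|^2}(\nu+w).
\]
These answers have the required form.
\end{proof}

We can now state the complete result.

\begin{theorem}\label{main}
Let $n\ge2$, and let $C\subseteq\RR^n$ be closed and convex with nonempty interior.
\begin{enumerate}[label=(\alph*)]
\item The class of admissible operators satisfying {\rm(A3)} and {\rm(A5)} is solvable with either oracle.
\item The class of admissible operators satisfying {\rm(A3)} is solvable with a test oracle, but not with an element oracle.
\item The class of admissible operators satisfying {\rm(A5)} is solvable with a test oracle. It is solvable with an element oracle if and only if $n=2$ or $C$ is strictly convex.
\item The class of all admissible operators is solvable with a test oracle if and only if $n=2$. It is not solvable with an element oracle.
\end{enumerate}
Whenever one of these classes is not solvable, it is strongly unsolvable.
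\end{theorem}
\begin{proof}
The positive statements are Theorems \ref{postest} and \ref{poselem}. The negative ones follow from Theorem \ref{neg3}(a) in part (b), from Theorem \ref{neg2} or \ref{neg3}(b) in part (c), and from Theorem \ref{neg1} in part (d).
\end{proof}

\begin{remark}
Let $C$ be compact, and weaken success to the requirement that all cluster points of $(x^k)_{k\in\NN}$ lie in $S_*$. Then exactly one entry of Table~\ref{tab} changes. Theorems \ref{neg1} and \ref{neg2} remain valid, because their operators have a single solution.

The class in Theorem \ref{main}(b), however, becomes solvable with an element oracle. Let $x^k$ minimize the residual $\|x-P_C(x-\tau(x))\|$ over the first $k$ points of $D$. Along points of $D$ tending to $a\in S_0$, the answers are bounded and cluster in $T(a)$, so the residual tends to zero by Lemma \ref{minty}. Hence the residual of $x^k$ tends to zero. By (A2) and (A3), each cluster point $x$ satisfies $x=P_C(x-u)$ for some $u\in T(x)$, which means that $x\in S_*$. In this case, then, the test is needed for convergence of the whole sequence, which is the main conclusion of \cite{BD}.
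\end{remark}

\section{Conclusions}\label{conclu}

We have determined how far the convergence theorem of \cite{BD} extends when the test in its linesearch, or local boundedness, is given up. For $n\ge3$ neither can be removed without a further assumption. Convexity of the values compensates for the loss of either one. It compensates for the loss of both only in the plane or on strictly convex sets.

These statements concern the two oracles of Section \ref{model}, and stronger access to $T$ changes them. Suppose, for instance, that one can ask for a point of $T(x)$ nearest to a given vector. Rational vectors then produce a dense subset of $T(x)$, so $L=S_0$ by Lemma \ref{minty}, and Algorithm D with the empty list succeeds for every admissible operator.

Algorithm D is not meant for computation. It remains open whether the solvable cases with unbounded values admit a practical method that, like Algorithm F, queries only along a search direction from its current iterate.

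\end{document}
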